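# Perfect Functional Representations with Little or No Private Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect functional representation of $(X,Y)$ is a random variable $Z$ that is generated from $Y$, is independent of $X$, and determines $Y$ together with $X$. Generating it may require private randomness. We ask how much is required for $n$ independent copies of a pair on finite alphabets. We treat $d$-uniform channels, whose nonzero transition probabilities all equal $1/d$. If such a channel is perfectly representable, then $H(Z|Y^n)$ can be made exponentially small. For large $n$, the only obstruction to a deterministic $Z$ is divisibility: the smallest uniform seed has size equal to the greatest common divisor of the seed sizes that work at any blocklength. This number equals its single-letter version whenever the latter is coprime to $d$. We also show that fixed-length zero-error source coding with side information has vanishing unnormalized redundancy if and only if the channel is uniform and perfectly representable. The proof shows that the $n$-th strong power of any graph $G$ has chromatic number at most $(1+o(1))\chi_f(G)^n$.

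## I. Introduction

A functional representation of a pair $(X,Y)$ is a random variable $Z$ with $I(X;Z)=0$ and $H(Y|X,Z)=0$. Every such $Z$ satisfies
$$I(Y;Z)\le H(Y|X)\le H(Z).\tag{1}$$
Making the left side large is the subject of the strong functional representation lemma and of channel simulation [2], [3]. Making the right side small is the minimum entropy coupling problem [4]. Coban, Shkel and Telatar [1] call $Z$ *perfect* when the first inequality is tight, or equivalently when $X-Y-Z$ is a Markov chain. They characterize the channels $p_{Y|X}$ that admit a perfect $Z$ and prove that recognizing them is NP-complete.

A perfect $Z$ is produced from $Y$ alone, but in general by a randomized map, and
$$H(Z)=H(Y|X)+H(Z|Y).$$
Hence both inequalities in (1) are tight exactly when this map is deterministic. We ask how much randomness is needed for $n$ independent copies of $(X,Y)$, and whether taking blocks can remove it.

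This is also a question about zero-error coding. Witsenhausen [5] showed that describing $Y^n$ without error to a decoder that knows $X^n$ takes $\chi(G^n)$ messages, where $G^n$ is the $n$-th strong power of the confusion graph $G$. The unnormalized redundancy is therefore
$$\rho_n=\log\chi(G^n)-nH(Y|X).$$
Blocks can give large savings in rate [6]. In terms of the fractional chromatic number $\chi_f$, the greedy covering bound [7] gives $\chi(G^n)=O(n\,\chi_f(G)^n)$. Iterating Stahl's multicolorings [8] gives $O(\chi_f(G)^n)$, which is the best general bound in terms of $\chi_f$ that we know of. Both arguments also color the lexicographic power, which needs at least $\chi(G)\chi_f(G)^{n-1}$ colors. So neither can recover what is lost at blocklength one.

We show that this loss can be recovered. Call a channel *uniform* if its nonzero transition probabilities are all equal. This class contains the hard instances of [1].

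1. For every graph, $\chi(G^n)\le(1+o(1))\chi_f(G)^n$ (Theorem 1).
2. We have $\rho_n\to0$ if and only if the channel is uniform and perfectly representable. In that case there are perfect representations with exponentially small $H(Z|Y^n)$ (Theorem 2).
3. For these channels, the smallest uniform seed at large blocklength is a greatest common divisor (Theorem 3). In particular, if one copy can be represented with seeds of two coprime sizes, then long blocks need no seed.

The closest earlier result to the third statement is the product tiling theorem of Gruslys, Leader and Tomon [9, Theorem 5]. Under a fractional condition and a divisibility condition, it partitions a high power of a finite set into copies of given subsets, each lying on a single axis-parallel line. Our color classes must instead meet the support of every row of the product channel, so they involve all coordinates. We use a multiple-cover version of their theorem as one step, and then absorb its tiles into such classes. We also adapt a hat guessing strategy from [10].

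Section II defines the problem, and Section III gives the main results. Section IV applies them to several families of channels, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

The supports $\mathcal X$ and $\mathcal Y$ are finite, and $(X^n,Y^n)$ consists of independent copies of $(X,Y)$. We identify sets with their indicator functions, write $\mathbf 1$ for the whole space, and put $(f\otimes g)(y,w)=f(y)g(w)$.

### A. Basic Definitions

Let $B_x=\{y:p_{Y|X}(y|x)>0\}$. A *box* is a set $B_{x_1}\times\dots\times B_{x_n}$. Two distinct points of $\mathcal Y^n$ are adjacent in $G^n$ if they lie in a common box. This graph is the $n$-th strong power of $G=G^1$.

**Definition 1.** The channel is *$d$-uniform* if $p_{Y|X}(y|x)\in\{0,1/d\}$ for all $x,y$. A *transversal* is a subset of $\mathcal Y^n$ that meets every box exactly once.

In the language of [1], a transversal is a set of outputs whose patterns partition the inputs.

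**Definition 2.** Let $N_n$ be the set of positive integers $b$ for which $(X^n,Y^n)$ has a perfect representation $Z=h(Y^n,\Omega)$. Here the *seed* $\Omega$ is uniform on $b$ values and independent of $(X^n,Y^n)$. If $N_n$ is nonempty, the *index* at blocklength $n$ is $\iota_n=\gcd N_n$.

Thus $1\in N_n$ means that some function of $Y^n$ is a perfect representation.

### B. Uniform Channels

**Lemma 1.** *For a $d$-uniform channel, the following hold.*

*(a) $b\in N_n$ if and only if $b\mathbf 1$ is a sum of transversals of $\mathcal Y^n$. Moreover, $1\in N_n$ if and only if $\chi(G^n)=d^n$.*

*(b) Perfect representability, $N_1\ne\emptyset$, and $\chi_f(G)=d$ are equivalent.*

*(c) $N_n$ is closed under addition, $N_n\subseteq N_{n+1}$, and $d^{n-1}N_n\subseteq N_1$.*

*(d) Suppose $N_n\neq\emptyset$. Call a transversal usable if it occurs in some sum as in (a). Then $\iota_n$ divides $s$ if and only if $s\mathbf 1$ is an integer combination of usable transversals.*

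See Appendix A for the proof. Part (b) is essentially the uniform case of [1, Theorem 2]. For a perfectly representable uniform channel, part (c) gives
$$\iota_{n+1}\mid\iota_n,\qquad \iota_1\mid d^{n-1}\iota_n.\tag{2}$$
So $\iota_n$ is eventually constant, and we denote its final value by $\iota_\infty$.

**Example 1.** Let $X$ be a partition of $\{1,\dots,3a\}$ into three sets of size $a$, and let $Y$ be a uniformly chosen part. A transversal is an intersecting family that contains one third of all $a$-sets. By the equality case of the Erdős–Ko–Rado theorem [11], it is a *star*, the family of all $a$-sets through one point. If $b\mathbf 1$ is a sum of stars, each star must occur $b/a$ times. Hence $N_1=\{a,2a,\dots\}$.

## III. Main Results

We build transversals that can be decoded one coordinate at a time. The gain over lexicographic colorings comes from letting different transversals use different orders.

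### A. Trees

**Definition 3.** Let $\mathcal T$ be a family of subsets of a finite set $S$. The only *tree* in $S^0$ is the one-point space. A tree in $S^n$ is a set $\bigcup_{y\in T}\{y\}\times T_y$. Here $T\in\mathcal T$, the letter $y$ occupies one chosen coordinate, and each $T_y$ is a tree in the other coordinates.

Products of trees are trees. More generally, attaching a tree in $S^q$ to each point of a tree in $S^p$ gives a tree in $S^{p+q}$. If the members of $\mathcal T$ are transversals, so is every tree. If they are independent sets of a graph, every tree is independent in the strong power.

Except in Lemmas 3 and 7, we make two assumptions.

- The points of $S$ have nonnegative rational weights $\sigma(y)$ with total $d>1$, and each member of $\mathcal T$ has weight one.
- For some positive integer $M$, the function $M\mathbf 1$ is a sum of members of $\mathcal T$ in which every member occurs.

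This sum has $Md>M$ terms, so each point is missed by some member. The *mass* of a function on $S^n$ is $\mu(f)=\sum_y f(y)\prod_i\sigma(y_i)$. Every tree has mass one. Let $\mathcal D$ be the set of finite sums of trees, and let $\mathcal C$ be the set of their nonnegative rational combinations.

**Lemma 2.** *(a) Let $f$ be a function on $S^p\times S^q$. If every section $f(y,\cdot)$ and the function $y\mapsto\mu(f(y,\cdot))$ lie in $\mathcal D$, then $f\in\mathcal D$. The same holds for $\mathcal C$, and with the factors exchanged.*

*(b) If $f\in\mathcal D$ and $A$ is a set with $\mu(f)A\in\mathcal D$, then $f\otimes A\in\mathcal D$.*

*(c) For every tree $T$, we have $M\mathbf 1-T\in\mathcal C$. If $d$ is an integer, then $M\mathbf 1-T\in\mathcal D$.*

Part (b) is the recursion of [8]: the representation of one block serves as the seed for the next.

**Lemma 3.** *If the members of a nonempty family $\mathcal T$ have no common point, then suitable powers of $S$ contain arbitrarily many pairwise disjoint trees.*

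**Lemma 4.** *Some power $S^L$ has a partition $U_0\cup Q_0$ in which $U_0$ is a union of two disjoint trees and $Q_0\in\mathcal C$.*

See Appendix B for the proofs in this section. For a channel, Lemma 4 gives a perfect representation that uses no randomness on the event $Y^L\in U_0$. In Example 1 with $a\ge2$ this is impossible at blocklength one, because any two stars intersect.

### B. Vanishing Redundancy

Almost every long sequence has many blocks in $U_0$, and these supply the seed for the remaining blocks. This leads to the next two theorems.

**Theorem 1.** *For every finite graph $G$ with at least one edge, there is $\theta<\chi_f(G)$ such that its strong powers satisfy*
$$\chi(G^n)\le\chi_f(G)^n+O(\theta^n).$$

**Theorem 2.** *Let $(X,Y)$ have finite alphabets. If $p_{Y|X}$ is uniform and perfectly representable, there are $C,c>0$ and perfect representations $Z_n$ of $(X^n,Y^n)$ such that*
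$$\rho_n\le Ce^{-cn}\qquad\text{and}\qquad H(Z_n|Y^n)\le Ce^{-cn}.$$
*For every other channel, $\inf_n\rho_n>0$.*

### C. The Smallest Seed

For exact results, we assume in addition that, for some positive integer $s$,
$$d\text{ is an integer},\qquad s\mid M,\qquad (M+s)\mathbf 1\in\mathcal D\text{ on }S.\tag{3}$$

**Definition 4.** A set $A\subseteq S^n$ is *$b_0$-good* if $\mu(A)$ is a positive integer and $bA\in\mathcal D$ for every multiple $b\ge b_0$ of $s$. A *$b_0$-bundle* is a union of $b$ pairwise disjoint trees, for some multiple $b\ge b_0$ of $s$.

By Lemma 2(b), a bundle carries enough randomness to represent a good set. The next lemma confines the need for extra randomness to a small good set. It is important that $b_0$ does not depend on $\varepsilon$.

**Lemma 5.** *Under (3), there is $b_0$ with the following property. For every $\varepsilon>0$, some power $S^m$ has a partition $U\cup Q$ such that $sU\in\mathcal D$, $Q$ is $b_0$-good, and $\mu(Q)\le\varepsilon d^m$.*

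The next two lemmas cover another block exactly by bundles. A *copy* of $F\subseteq\Sigma$ in $\Sigma^t$ is a set in which one coordinate ranges over $F$ and the others are fixed.

**Lemma 6.** *Under (3), for every $b_0$ there is $\ell$ such that $s\mathbf 1$ on $S^\ell$ is an integer combination of $b_0$-bundles.*

**Lemma 7.** *Let $\mathcal F$ be a family of subsets of a finite set $\Sigma$, and let $s\geq1$ be an integer. If $s\mathbf 1$ is an integer combination of members of $\mathcal F$, then on some power $\Sigma^t$ it is a sum of copies of members of $\mathcal F$.*

For $s=1$ and families that also cover $\Sigma$ with some constant multiplicity, Lemma 7 is [9, Theorem 5]. Our proof uses the idea of exchanging corners from that paper.

**Theorem 3.** *Let $p_{Y|X}$ be $d$-uniform and perfectly representable. For all sufficiently large $n$,*
$$N_n=\{\iota_\infty,2\iota_\infty,3\iota_\infty,\dots\}.$$
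*In particular:*

*(a) A deterministic perfect representation exists for all large $n$ if and only if $\iota_k=1$ for some $k$.*

*(b) If $\gcd(\iota_1,d)=1$, the smallest seed has size exactly $\iota_1$ for all large $n$.*

*(c) If $\iota_1$ has a prime factor that does not divide $d$, no blocklength admits a deterministic perfect representation.*

By Lemma 1(d), statement (a) says that an integer solution with signs can always be turned into a true partition at a larger blocklength. By (b), the smallest seed in Example 1 has size $a$ at every blocklength when $3\nmid a$.

## IV. Discussion on Some Families of Channels

The proofs for this section are in Appendix C.

### A. Edge Channels

Let $\Gamma$ be a loopless $d$-regular multigraph. Its *edge channel* maps a vertex to a uniformly chosen incident edge. The transversals are the perfect matchings. By Edmonds' theorem [12], the channel is perfectly representable exactly when $\Gamma$ is a *$d$-graph*, meaning that at least $d$ edges leave every vertex set of odd size. Combining Theorem 3 with Lovász's matching lattice theorem [13] gives the following.

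**Corollary 1.** *(a) For the edge channel of any $d$-graph, one fair bit suffices for all large $n$, that is, $2\in N_n$.*

*(b) Let $\Gamma$ be a simple, cyclically 4-edge-connected cubic graph. If $\Gamma$ is not the Petersen graph, then $1\in N_n$ for all large $n$. For the Petersen graph, $1\notin N_n$ for every $n$.*

For cubic graphs, $1\in N_1$ means that $\Gamma$ is 3-edge-colorable. So every snark in (b) needs randomness for one copy, and only the Petersen graph still needs it for long blocks.

The assertion that $2\in N_1$ for every $d$-graph is Seymour's generalization of the Berge–Fulkerson conjecture [14]. Part (a) proves its analogue for high powers and makes no claim about $n=1$.

### B. The Witsenhausen Rate

The Witsenhausen rate of $G$ is $\lim_n\frac1n\log\chi(G^n)$. The first blocklength that attains it can be finite and yet arbitrarily large.

**Corollary 2.** *For every $n_0$ there is a 3-uniform channel with $\chi(G^n)>3^n$ for $1\le n\le n_0$ and $\chi(G^n)=3^n$ for all large $n$.*

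### C. Primes Dividing $d$

Without the coprimality assumption in Theorem 3(b), the numbers $d$ and $\iota_1$ do not determine $\iota_\infty$.

**Example 2.** The following channels both have $d=6$ and $\iota_1=2$.

(i) Take Example 1 with $a=4$, and append an independent fair bit to the output. Then $\iota_\infty=1$.

(ii) Take Example 1 with $a=2$. With probability $1/2$, replace the output by one of three equally likely erasure symbols. Then $\iota_\infty=2$.

## V. Concluding Remarks

For uniform channels, perfect representability is equivalent to vanishing redundancy in Witsenhausen's problem. Whether the redundancy eventually equals zero is then decided by the index.

Three matters are not settled here. We have no single-letter formula for $\iota_\infty$ at primes dividing both $d$ and $\iota_1$. Our blocklengths are very large, and we have not tried to reduce them. For nonuniform channels, Theorem 2 rules out vanishing fixed-length redundancy but does not determine the least value of $H(Z|Y^n)$.

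## Appendix A. Proofs for Section II

**Proof of Lemma 1.** By [1, Lemma 1], it suffices to consider representations with finitely many values. Let $Z$ be perfect. For each $z$ of positive probability, put $T_z=\{y:p(z|y)>0\}$. For every box $B$, independence and the Markov chain give
$$p(z)=d^{-n}\sum_{y\in B}p(z|y).$$
Since $(X^n,Z)$ determines $Y^n$, exactly one term is nonzero. Thus $T_z$ is a transversal on which $p(z|\cdot)$ is a constant $w_z$, and
$$\mathbf 1=\sum_zw_zT_z.\tag{4}$$
Conversely, any identity (4) with positive weights defines a perfect representation by $p(z|y)=w_zT_z(y)$.

A seed of size $b$ makes each $w_z$ a multiple of $1/b$. If $b\mathbf 1$ is a sum of transversals, a seed of size $b$ can select one of the $b$ summands containing $Y^n$. Each box is a clique of size $d^n$, so the identities (4) are exactly the fractional colorings of $G^n$ of total weight $d^n$. If one exists, then a rational one exists. This proves (a) and (b).

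For (c), closure under addition follows from (a). Let $b\in N_n$. Summing a transversal over a fixed box in the last $n-1$ coordinates gives a transversal of $\mathcal Y$. Hence $bd^{n-1}\in N_1$.

We can therefore write $bd^n\mathbf 1=\sum_kT_k$ on $\mathcal Y$. Each letter lies in $bd^n$ of the $T_k$. Attach to these occurrences, one each, the $bd^n$ transversals that sum to $b\mathbf 1$ on $\mathcal Y^n$. Each $T_k$ becomes a transversal of $\mathcal Y^{n+1}$, so $b\in N_{n+1}$.

For (d), every multiple of $\iota_n$ is a difference of two elements of $N_n$, which gives one direction. Conversely, let $s\mathbf 1$ be an integer combination of usable transversals. For each negative term, add a decomposition of some $b_j\mathbf 1$ that contains it. Then $s+\sum_jb_j\in N_n$, so $\iota_n\mid s$. ∎

## Appendix B. Proofs for Section III

**Proof of Lemma 2.** (a) Write $y\mapsto\mu(f(y,\cdot))$ as a sum of trees $T_k$. The number of $T_k$ containing $y$ equals the number of trees in a decomposition of $f(y,\cdot)$. Attach one of the latter to each occurrence of $y$. The resulting trees sum to $f$. For $\mathcal C$, first clear denominators.

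(b) Apply (a) with the factors exchanged.

(c) The case $n=1$ is our assumption. Let $T=\bigcup_{y\in T'}\{y\}\times T_y$. The sections of $M\mathbf 1-T$ are $M\mathbf 1-T_y$ or $M\mathbf 1$. Their masses form the function
$$(M\mathbf 1-T')+(d^{n-1}-1)M\mathbf 1.$$
Apply induction and (a). ∎

**Proof of Lemma 3.** We adapt the strategy for complete bipartite graphs in [10]. Let $\mathcal T=\{A_1,\dots,A_k\}$ and $q=|S|^k$. We simultaneously build trees $C_y\subseteq S^q$, one for each $y\in S^k$. All of them read the coordinates in increasing order.

After a prefix has been read, call $y$ *alive* if $C_y$ has accepted every letter so far. If at least $k$ indices are alive, let $k$ of them use $A_1,\dots,A_k$, respectively, at the next coordinate. In all other cases use $A_1$. Whenever at least $k$ indices are alive, the next letter eliminates at least one. Hence each $w\in S^q$ lies in fewer than $k$ of the $C_y$.

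Given $w$, list these indices as $y^{(1)},y^{(2)},\dots$. Choose a product $D_w$ of $k$ members of $\mathcal T$ whose $i$-th factor misses the $i$-th coordinate of $y^{(i)}$. Then
$$\{(y,w):y\in A_1^k,\ w\in C_y\}\quad\text{and}\quad\{(y,w):w\in A_1^q,\ y\in D_w\}$$
are disjoint trees. Their $r$-fold products give $2^r$ pairwise disjoint trees. ∎

**Proof of Lemma 4.** We first represent the complement of a sparse tree approximately. We then cancel the error in a second block. Fix an integer $k\ge3Md$. Take $j$ so large that $\varepsilon=d/j$ satisfies
$$(1-\varepsilon)/k\ge2M\varepsilon,\qquad(1-1/k)d^j\ge2M.\tag{5}$$

*Part I. An approximate complement.* By Lemma 3, some $S^q$ contains pairwise disjoint trees $R_y$ indexed by $y\in S^j$. Fix $T\in\mathcal T$ and form the tree
$$T_0=\bigcup_{y\in T^j}\{y\}\times R_y.$$
For each $w\in S^q$, at most one $y$ has $(y,w)\in T_0$.

Define $g$ on $S^j\times S^q$ as follows. If there is no such $y$, put $g(\cdot,w)=\mathbf 1$. Otherwise put $g(\cdot,w)=\frac1j\sum_{i=1}^jg_i$. Here $g_i$ equals one off the line through $y$ in direction $i$. On that line it equals $dT^{(i)}$, where $T^{(i)}\in\mathcal T$ misses $y_i$.

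On all lines in direction $i$, the restrictions of $g_i$ lie in $\mathcal C$ and have the same mass. The same is true of $Md\mathbf 1-g_i$. Applying Lemma 2(a) along these lines, and then to the sections at fixed $w$, gives
$$g\in\mathcal C,\qquad Md\mathbf 1-g\in\mathcal C,\qquad\mu(g)=d^{j+q}.\tag{6}$$
Every $g_i$ vanishes at $y$, and any other point lies on at most one of the $j$ lines through $y$. So $g=0$ on $T_0$, and $|g-1|\le\varepsilon$ elsewhere. The error $E=\mathbf 1-T_0-g$ therefore vanishes on $T_0$, satisfies $|E|\le\varepsilon$, and has mass $-1$.

*Part II. Cancelling the error.* Take $2k+2$ pairwise disjoint trees in some $S^r$. Let $A$ be the union of two of them, and let $V$ be the union of the others. The function $\psi=A-V/k$ has mass zero, and $2M\mathbf 1\pm\psi\in\mathcal C$ by Lemma 2(c). On $S^{j+q}\times S^r$, put
$$U_0=T_0\times A,\qquad f_1=\tfrac1k\,g\otimes\mathbf 1+E\otimes\psi,\qquad f_2=\mathbf 1-U_0-f_1.$$
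The set $U_0$ is a union of two disjoint trees. It suffices to show that $f_1,f_2\in\mathcal C$.

The section $f_1(u,\cdot)$ is zero for $u\in T_0$. Otherwise it equals $\frac{g(u)}k\mathbf 1+E(u)\psi$, which lies in $\mathcal C$ by (5). The masses of these sections form the function $d^rg/k\in\mathcal C$. Hence $f_1\in\mathcal C$.

For $f_2$ we take sections in the other direction:
$$f_2(\cdot,v)=\begin{cases}(1-1/k)\,g,&v\in A,\\ (1+1/k)\mathbf 1-(2g+T_0)/k,&v\in V,\\ \mathbf 1-g/k,&\text{otherwise.}\end{cases}$$
These lie in $\mathcal C$ by (6), Lemma 2(c), and the inequality $2Md+M\le k$. Their masses form the function $(1-1/k)d^{j+q}\mathbf 1-V/k$, which lies in $\mathcal C$ by (5) and Lemma 2(c). Hence $f_2\in\mathcal C$. ∎

From now on, fix $L,U_0,Q_0$ as constructed. Put $\lambda=\mu(Q_0)=d^L-2$. Since $d^r\ge2k+2$, we have $\lambda>1$. Fix also a positive multiple $K$ of $M$ with $KQ_0\in\mathcal D$.

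**Proof of Theorem 1.** Let $S$ be the vertex set, let $d=\chi_f(G)$, and let $\sigma$ be an optimal rational fractional clique. Scale an optimal rational fractional coloring to have integer weights, and shrink its sets where necessary. This writes $M\mathbf 1$ as a sum of $Md$ independent sets. Each has weight at most one and their total weight is $Md$, so each has weight one. Take these sets as $\mathcal T$.

Suppose a set $A$ is covered by $b$ trees. Add fewer than $K$ trees to make their number a multiple of $K$, and apply Lemma 2(b). This covers $A\times Q_0$ by at most $(b+K)\lambda$ trees, and $A\times S$ by at most $(b+K)d$ trees. With $C=K\lambda/(\lambda-1)$, we have
$$(b+K)\lambda+C=(b+C)\lambda.$$
By induction, $A\times Q_0^i$ is covered by at most $(b+C)\lambda^i$ trees.

Partition $(S^L)^m$ into products of $U_0$ and $Q_0$. Since $U_0^j$ is a union of $2^j$ trees, the whole space is covered by at most
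$$\sum_{j=0}^m\binom mj(2^j+C)\lambda^{m-j}=d^{Lm}+C(d^L-1)^m$$
trees. For general $n$, append the fewer than $L$ remaining coordinates one at a time. Trees are independent sets, so the theorem follows with $\theta=(d^L-1)^{1/L}$. ∎

**Proof of Theorem 2.** Suppose the channel is not uniform, and let $d_*=\max_x|B_x|$. Then $H(Y|X)<\log d_*$ and $\chi(G^n)\ge d_*^n$. So $\rho_n\ge n(\log d_*-H(Y|X))$.

Suppose it is $d$-uniform but not perfectly representable. Restrict a coloring of $G^n$ to $\mathcal Y\times B_x^{n-1}$. Each vertex of $G$ receives $d^{n-1}$ colors, and adjacent vertices receive disjoint sets of colors. Thus $\chi(G^n)\ge d^{n-1}\chi_f(G)$, and $\rho_n\ge\log(\chi_f(G)/d)>0$.

Now suppose it is $d$-uniform and perfectly representable. The case $d=1$ is trivial. For $d\ge2$, the bound on $\rho_n$ follows from Theorem 1 and Lemma 1(b).

To construct $Z_n$, take $S=\mathcal Y$ and let $\sigma$ be the indicator of one $B_x$. Let $\mathcal T$ consist of the transversals in a decomposition of some $M\mathbf 1$. Write $n=Lm+t$ with $0\le t<L$. Up to the order of the factors, $S^n$ is partitioned into classes
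$$U_0^j\times F,\qquad F=Q_0^{m-j}\times S^t.$$
The masses of $Q_0$ and $S$ are integers, so Lemma 2(b) gives $KF\in\mathcal D$.

Split $U_0^j$ into a set $A$ made of a multiple of $K$ trees and a set $A'$ made of fewer than $K$ trees. Then $A\times F\in\mathcal D$ and $K(A'\times F)\in\mathcal D$. Summing over the classes gives an identity (4). Its representation $Z_n$ is deterministic on each $A\times F$, and it takes at most $K$ values given any other point.

Each transversal has probability $d^{-n}$, so $A'\times F$ has probability at most $K\lambda^{m-j}d^{-Lm}$. Summing over the classes again,
$$H(Z_n|Y^n)\le K(1-d^{-L})^m\log K.\qquad∎$$

We record some consequences of (3) and Lemma 2(b). Both $M\mathbf 1$ and $(M+s)\mathbf 1$ lie in $\mathcal D$ on every power of $S$. Since $\gcd(M,M+s)=s$, the set $S$ is $b_0$-good for large $b_0$. Products and disjoint unions of $b_0$-good sets are $b_0$-good.

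**Proof of Lemma 5.** On $S^L\times S^L$, put
$$U_1=U_0\times U_0,\qquad Q_1=\mathbf 1-U_1=Q_0\otimes\mathbf 1+U_0\otimes Q_0.$$
We first show that $Q_1$ is good. Let $\Lambda$ be the set of functions $f$ such that $bQ_1+f$ and $bQ_1-f$ both lie in $\mathcal D$ for some positive multiple $b$ of $K$. This set is closed under addition, negation, and exchange of the two factors.

Let $R$ be a tree in a decomposition of $KQ_0$, and let $T=\bigcup_{y\in R}\{y\}\times T_y$ for arbitrary trees $T_y$. The sections of $KQ_0\otimes\mathbf 1-T$ at fixed $y$ lie in $\mathcal D$ by Lemma 2(c). Their masses form the function $Kd^LQ_0-R\in\mathcal D$. Adding $U_0\otimes KQ_0\in\mathcal D$ gives $KQ_1-T\in\mathcal D$. Hence $KQ_1\in\mathcal D$ and $T\in\Lambda$.

Every $y\in Q_0$ lies in such a tree $R$. Changing only $T_y$ shows that $\{y\}\otimes(T'-T'')\in\Lambda$ for all trees $T',T''$.

Now fix one $R$, and note that $R\subseteq Q_0$. Let $f$ be integer-valued and supported on $Q_0$, and let $h$ be an integer combination of trees. By the previous paragraph and symmetry,
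$$f\otimes h\equiv\mu(h)\,f\otimes R,\qquad h\otimes f\equiv\mu(h)\,R\otimes f\pmod\Lambda.$$
The functions $s\mathbf 1$, $U_0$ and $sQ_0$ are integer combinations of trees. Therefore
$$\begin{aligned}sQ_1&=Q_0\otimes s\mathbf 1+U_0\otimes sQ_0\\&\equiv d^L(sQ_0)\otimes R+2R\otimes(sQ_0)\\&\equiv(d^L+2)s\lambda\,R\otimes R\equiv0.\end{aligned}$$
So $bQ_1$ and $(b+s)Q_1$ lie in $\mathcal D$ for some positive multiple $b$ of $K$. As $s\mid K$, the set $Q_1$ is $b_0$-good for some $b_0\ge2$.

The set $U_1$ is a union of four disjoint trees, so it is good as well. Partition $(S^{2L})^r$ into products of $U_1$ and $Q_1$. Each class is $b_0$-good. If a class has $j$ factors $U_1$ and $4^j\ge b_0$, then $s$ times the class lies in $\mathcal D$, by Lemma 2(b) with $f=sU_1^j$.

Let $U$ be the union of these classes, and let $Q$ be the union of the others. Then $\mu(Q)/d^{2Lr}$ is the probability that a binomial variable with parameters $r$ and $4d^{-2L}$ is less than $\log_4b_0$. This tends to zero as $r\to\infty$. ∎

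**Proof of Lemma 6.** We may assume $s\mid b_0$. In this proof, congruences are modulo the integer span of the $b_0$-bundles.

Consider a family of $b_0+s+1$ pairwise disjoint trees. Exchanging one member of a bundle shows that any two of these trees are congruent. Comparing bundles of sizes $b_0$ and $b_0+s$ shows that $s$ times any of them is congruent to zero.

Put $a=M+s$. By Lemma 3, some $S^r$ contains pairwise disjoint trees $A_1,\dots,A_{b_0+s}$. Let $p=2a+r$, choose $q$ with $d^q\ge|S|^p$, and let $\ell=p+q$. Call a tree in $S^p\times S^q$ *thin* if its section at every $w\in S^q$ has at most $a$ points.

Let $T,T'$ be thin. For each $w$, their sections have at most $2a$ points in total. Using one of the first $2a$ coordinates to exclude each point, choose a product $D_w$ of $2a$ members of $\mathcal T$ such that $D_w\times S^r$ avoids them all. Fix a tree $R\subseteq S^q$. The trees
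$$\bigcup_{w\in R}(D_w\times A_i)\times\{w\},\qquad 1\le i\le b_0+s,$$
are pairwise disjoint and avoid both $T$ and $T'$. Hence $T\equiv T'$ and $sT\equiv0$.

Next, we show that $b\mathbf 1$ is a sum of thin trees for $b\in\{M,M+s\}$. Write
$$b\mathbf 1=\sum_{c=1}^{bd^q}R_c\ \text{ on }S^q,\qquad bd^q\mathbf 1=\sum_kT_k\ \text{ on }S^p,$$
as sums of trees. Join $y\in S^p$ to $k$ when $y\in T_k$. In this bipartite graph, each $y$ has degree $bd^q$ and each $k$ has degree at most $|S|^p\le bd^q$. By König's theorem, it has a proper edge coloring $c(y,k)$ with $bd^q$ colors. Consider the trees
$$\bigcup_{y\in T_k}\{y\}\times R_{c(y,k)}.$$
They sum to $b\mathbf 1$, because each $y$ sees every color once. They are thin, because the colors at $k$ are distinct and each $w$ lies in only $b\le a$ of the $R_c$.

Subtracting the two decompositions gives $s\mathbf 1\equiv sd^\ell T\equiv0$, where $T$ is any thin tree. ∎

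**Proof of Lemma 7.** Call a set *tileable* if it is a disjoint union of copies of members of $\mathcal F$. The members cover $\Sigma$, so their complements have no common point. Lemma 3 gives two disjoint trees $C_0,C_2\subseteq\Sigma^r$ built from these complements.

The complement of such a tree is tileable. Indeed, suppose its first set is $\Sigma\setminus F$, in coordinate $i$. The points whose $i$-th coordinate lies in $F$ are tiled in direction $i$, and induction handles the rest. Thus, with $C_1=\Sigma^r\setminus(C_0\cup C_2)$, both $C_0\cup C_1$ and $C_1\cup C_2$ are tileable.

Write $s\mathbf 1=\sum_{j=1}^k\eta_jF_j$ with $F_j\in\mathcal F$ and signs $\eta_j=\pm1$. For $v$ in the grid $\{0,1,2\}^k$, put $C_v=\prod_jC_{v_j}$. These sets partition $\Sigma^{rk}$, and $C_v\cup C_{v'}$ is tileable whenever $v-v'$ is a unit vector $e_j$. Put $u_j=2e_j$ if $\eta_j=1$, and $u_j=e_j$ if $\eta_j=-1$.

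We claim that if $\sum_{j\in J}\eta_j=1$, then the grid without $\{u_j:j\in J\}$ has a perfect matching. Pair each negative $j\in J$ with a different positive $i\in J$, and use the edges
$$\{e_i,\ e_i+e_j\},\qquad\{2e_j,\ e_i+2e_j\},\qquad\{2e_i+e_j,\ 2e_i+2e_j\}.$$
For the one remaining positive $i$, use $\{0,e_i\}$. The vertices still unmatched form complete classes, each consisting of all vectors with a given nonempty support $I$. Such a class is a cube $\{1,2\}^I$ and has a perfect matching. This proves the claim. Hence $\mathbf 1-\sum_{j\in J}C_{u_j}$ is a tileable set.

Now work in $\Sigma\times\Sigma^{rk}$. Each $F_j\times C_{u_j}$ is tileable in the first direction. For $y\in\Sigma$, the signs in $\{j:y\in F_j\}$ sum to $s$. So this set splits into $J_1,\dots,J_s$, each with sum one. The section at $y$ of $s\mathbf 1-\sum_jF_j\otimes C_{u_j}$ equals
$$\sum_{i=1}^s\Big(\mathbf 1-\sum_{j\in J_i}C_{u_j}\Big),$$
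which is a sum of tileable sets. ∎

**Proof of Theorem 3.** The case $d=1$ is trivial, so let $d\ge2$. We show that $s=\iota_1$ lies in some $N_n$.

Since $N_1$ is closed under addition, it contains all large multiples of $s$. Take two consecutive ones, $M_1$ and $M_1+s$. Let $\mathcal T$ consist of the transversals in one decomposition of each. With $S=\mathcal Y$, $\sigma$ the indicator of one $B_x$, and $M=2M_1+s$, the assumptions of Section III-A and (3) hold. It suffices to show that $s\mathbf 1\in\mathcal D$ on some power of $S$.

*Part I. Choosing the blocks.* Take $b_0$ from Lemma 5, enlarged so that $S$ is $b_0$-good. Lemmas 6 and 7 give $\Sigma=S^\ell$ and an identity
$$s\mathbf 1=\sum_kP_k\quad\text{on }\Sigma^t.\tag{7}$$
Each $P_k$ is a copy of a bundle of $b_k$ trees, and it lies on a line of $\Sigma^t$. Call the copies of these trees *pieces*, and let $\beta=\sum_kb_k$ be their number.

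Extend each piece to a product tree $\widehat T\subseteq\Sigma^t$. To do so, choose in each other factor $\Sigma$ a tree through the fixed coordinate of its line.

Apply Lemma 5 with $\varepsilon=1/(\beta M+b_0)$ to obtain $S^m=U\cup Q$. Put $\kappa=\mu(Q)$, which is a positive integer. Then $sd^m-\kappa\beta M$ is a multiple of $s$ and is at least $b_0$.

*Part II. Absorbing the pieces.* On $\Sigma^t$, with sums running over the $\beta$ pieces, we have
$$sd^m\mathbf 1=\kappa\sum\widehat T+\kappa\sum(M\mathbf 1-\widehat T)+(sd^m-\kappa\beta M)\mathbf 1.$$
The second term lies in $\mathcal D$ by Lemma 2(c). The third lies in $\mathcal D$ because $\Sigma^t$ is $b_0$-good. So this identity writes $sd^m\mathbf 1$ as a sum of trees.

In each of the $\kappa$ occurrences of each $\widehat T$ in the first term, mark its piece. By (7), every point of $\Sigma^t$ has $s\kappa$ marked occurrences. It therefore has $s(d^m-\kappa)$ unmarked occurrences. We now extend all these trees to $\Sigma^t\times S^m$.

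- The function $sU$ is a sum of $s(d^m-\kappa)$ trees. At each point of $\Sigma^t$, attach these to its unmarked occurrences, one each.
- Since $b_kQ\in\mathcal D$, Lemma 2(b) writes $P_k\times Q$ as a sum of $b_k\kappa$ trees in the product of the line of $P_k$ with $S^m$. Substitute these for the $b_k\kappa$ marked pieces that came from $P_k$, one each.

Every resulting set is a tree. For a marked $\widehat T$, this is seen by reading the factor that contains its line after the other factors of $\Sigma^t$. The resulting trees sum to
$$\mathbf 1\otimes sU+\sum_kP_k\otimes Q=\mathbf 1\otimes sU+s\mathbf 1\otimes Q=s\mathbf 1.$$
Hence $s\in N_{\ell t+m}$.

*Part III. Conclusion.* Apply this result to a power of the channel whose index is $\iota_\infty$. It follows that $\iota_\infty\in N_n$ for some $n$, and hence for all larger $n$. Every element of $N_n$ is a multiple of $\iota_\infty$, and $N_n$ is closed under addition. This proves the formula for $N_n$. Statements (a)–(c) follow from it and (2). ∎

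## Appendix C. Proofs for Section IV

**Proof of Corollary 1.** We use two published results.

- The perfect matching polytope consists of the nonnegative edge weights with sum one at each vertex and sum at least one on the edges leaving each odd vertex set [12].
- Let a connected multigraph have every edge in a perfect matching, and let $w$ be an integer vector in the real span of its perfect matchings. Then $2w$ is an integer combination of them. So is $w$, provided that the graph is simple, is not the Petersen graph, and has no nontrivial tight cut [13].

Here a cut is *nontrivial* if both sides have at least two vertices. It is *tight* if every perfect matching meets it exactly once.

(a) We show by induction on the number of vertices that $N_1$ contains all large even numbers. Components can be treated separately, so let $\Gamma$ be connected.

Suppose a nontrivial cut with odd sides has exactly $d$ edges. Contracting either side gives a smaller $d$-graph. For large even $b$, decompose $b\mathbf 1$ into perfect matchings in both. Each matching uses one cut edge, and each cut edge is used $b$ times on either side. Pairing matchings that use the same cut edge gives a decomposition for $\Gamma$.

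Otherwise $\mathbf 1/d$ is positive and satisfies all nontrivial odd cut inequalities strictly. It therefore lies in the relative interior of the polytope, and every perfect matching is usable. Lemma 1(d) and [13] give $\iota_1\mid2$. This completes the induction, and Theorem 3 gives (a).

(b) A forest on $k$ vertices of a cubic graph has at least $k+2$ edges leaving it. So every nontrivial cut of $\Gamma$ has at least four edges. As above, $\mathbf 1/3$ lies in the relative interior of the polytope, and every perfect matching is usable. A tight cut has weight one under $\mathbf 1/3$, so it has three edges and is trivial. Unless $\Gamma$ is the Petersen graph, [13] gives $\iota_1=1$, and Theorem 3(a) applies.

In the Petersen graph, each of the six perfect matchings meets a fixed 5-cycle in zero or two edges. Thus $5b$ is even for every $b\in N_1$. Hence $\iota_1=2$, and Theorem 3(c) applies. ∎

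**Proof of Corollary 2.** Let $a=3^{n_0}$. Let $\Gamma$ be the Kneser graph on the $a$-subsets of $\{1,\dots,3a-1\}$, in which disjoint sets are adjacent. Its chromatic number is $a+1$ [15]. Take the edges $uv$ of $\Gamma$ as inputs, with $B_{uv}=\{u,v,*_{uv}\}$, where $*_{uv}$ is a new symbol. Then $\chi(G^n)\ge\chi(\Gamma)>3^n$ for $n\le n_0$.

An independent set of $\Gamma$ becomes a transversal when we add $*_{uv}$ for every edge $uv$ that it misses. Given $b$, take $\lfloor b/a\rfloor$ copies of each of the $3a-1$ stars, and $b\bmod a$ copies of each single vertex. These independent sets cover every vertex exactly $b$ times. For large $b$ there are at most $3b$ of them, and we add empty sets until there are exactly $3b$.

The corresponding transversals cover each $*_{uv}$ exactly $3b-2b=b$ times. So $N_1$ contains all large integers, and Theorem 3(a) applies. ∎

**Proof of Example 2.** (i) Summing a transversal over the appended bit gives a star. So $b\in N_1$ implies $4\mid2b$.

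Conversely, the representation built in the proof of Lemma 1(a) determines its seed together with $X^n$. The appended bits can therefore serve as part of the seed for Example 1. One appended bit and one private bit give $2\in N_1$, and two appended bits give $1\in N_2$.

(ii) The six stars, together with two copies of each erasure symbol, show that $2\in N_1$. We prove that every $b\in N_n$ is even.

Let $V\cong\mathbb F_2^4$ be the space of even subsets of $\{1,\dots,6\}$ modulo complementation. Its nonzero elements are represented by the 15 pairs. On $\mathbb F_2\oplus V$, use the nondegenerate form
$$\langle(\alpha,A),(\alpha',A')\rangle=\alpha\alpha'+|A\cap A'|\pmod 2.$$
For a pair $y$, put $u_y=(1,y)$, and let $\Pi_y$ be the rank-one idempotent $v\mapsto\langle u_y,v\rangle u_y$. For an erasure symbol, let $\Pi_y=I$.

Two outputs that share no input are pairs meeting in one point, and then $\Pi_y\Pi_{y'}=0$. Also, the rank of $\Pi_y$ is five times the fraction of inputs that can produce $y$. So, for any transversal of $\mathcal Y^n$, the operators $\Pi_{y_1}\otimes\dots\otimes\Pi_{y_n}$ of its points are orthogonal idempotents of total rank $5^n$. They therefore sum to the identity.

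If $b\mathbf 1$ is a sum of $b6^n$ transversals, it follows that
$$b\Big(\sum_{y\in\mathcal Y}\Pi_y\Big)^{\otimes n}=b6^nI=0\quad\text{over }\mathbb F_2.$$
Take $v=(0,A)$ with $A\neq0$. The pairs $y$ with $\langle u_y,v\rangle=1$ form an affine hyperplane of $V$, and their eight vectors $u_y$ sum to zero. The three erasure symbols contribute $3v=v$. Thus $\sum_y\Pi_yv=v$, so the tensor power is nonzero and $b$ is even. ∎
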